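\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\n}{\mathbf{n}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{Trading Domains for Classes: A Sharp Threshold for\\ Partial Identifiability under Latent Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent covariate shift (LCS) describes multi-source domain adaptation through a latent content variable, which causes the label, and a latent style variable, which does not. Both may change across domains. Liu et al.\ showed that the content is block identifiable from $2\ell+1$ domains when the $\ell$ latent noises are independent members of two-parameter exponential families.

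We determine how many domains are needed generically. If the label has $K\ge2$ classes and the content has dimension at least $K$, then $\ell+2-K$ domains suffice, and this number cannot be lowered, even for Gaussian noises. Each additional class thus replaces exactly one domain. The result follows from a nonparametric rank criterion for generic smooth label mechanisms. The criterion needs no exponential family, no independence within the content or the style, and labels in only one domain. It also identifies the content dimension. For a prescribed label mechanism of rank $k$ that depends on every content coordinate, we show that $\ell+3-k$ generic domains suffice in the original exponential family model, and $\ell+1-k$ when the base measure is generic too.
\end{abstract}

\section{Introduction}

In multi-source domain adaptation (MSDA), inputs $\x$ are observed in several domains $u$, and labels $\y$ in only some of them. \citet{liu} proposed \emph{latent covariate shift} (LCS) for problems in which the label distribution varies. A content variable $\z_c$ and a style variable $\z_s$ generate $\x$, the distributions of both depend on $u$, and the mechanism $p(\y|\z_c)$ does not. Their main result, Proposition 4.2 of that paper, recovers $\z_c$ up to an invertible map from $2\ell+1$ sufficiently different domains, where $\ell$ is the total latent dimension.

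Domains are scarce, and those authors list this requirement as a limitation. Their proof first recovers all $\ell$ latent noises by nonlinear ICA, and consults the label only to decide which of them are content. Yet the conditional probabilities of $K$ classes are $K-1$ functions of the content, which every model fitting the data must reproduce. It is natural to ask how many domains these functions can replace.

We show that they replace exactly $K-1$ out of $\ell+1$, for as long as $K$ does not exceed the content dimension $d$. Beyond that point one domain is enough. Table~\ref{tab} lists the results. All counts include the target domain.

\begin{table}[h]
\centering\small
\caption{Domains that give block identifiability of $\z_c$. Here $2\le K\le d$, and $k<d$ is the rank of the label mechanism. Optimality refers to generic identifiability.}\label{tab}
\begin{tabular}{lllll}
\toprule
Result & True noise & Label mechanism & Learned noise & Domains\\
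\midrule
\citet{liu} & exponential family & prescribed & exponential family & $2\ell+1$\\
Proposition \ref{main} & nonparametric & generic & nonparametric & $\ell+2-K$ (optimal)\\
Proposition \ref{fixed}(a) & exponential family & prescribed & nonparametric & $\ell+3-k$\\
Proposition \ref{fixed}(b) & generic base measure & prescribed & nonparametric & $\ell+1-k$ (optimal)\\
\bottomrule
\end{tabular}
\end{table}

The difficult case is the threshold itself. There the logits and the log density ratios together give exactly $\ell$ functions. They form local coordinates, so no relation among them is available to reveal the split into content and style. We use the Jacobian determinant, which the usual proofs cancel, as one further observable. A learned model that mixes style into content then has to solve an overdetermined system on a finite grid of points.

\section{Related Work}

\textbf{Nonlinear ICA with auxiliary variables.} The count $2\ell+1$ comes from \citet{hst}, \citet{ivae} and \citet{gin}. Their conditions still require $\ell+1$ domains for one-parameter families. \citet{setlur} extend this approach to independent subspaces. We borrow the deconvolution step from \citet{ivae}, and the use of density ratios and mixed second derivatives from \citet{hst}. Fewer domains can suffice under restricted mixing. For example, \citet{ml} use three for triangular maps. We place no structural restriction of this kind on the mixing.

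\textbf{Identifiability for domain adaptation.} With $t$ changing coordinates, \citet{kong} identify each of them from $2t+1$ domains, and \citet{sig} identify their subspace from $t+1$. The latter result separates changing from invariant variables. It does not separate the blocks of LCS, which both change. \citet{sig} also use pairs of domains and classes, but assume that the coordinates are independent given both, which generally fails when $\z_c$ causes $\y$. \citet{ng} allow a general latent graph and a changing label mechanism. They identify the Markov blanket of the label from at least $2\ell+1$ domains, assuming in addition that the logit gradients span the blanket. Under LCS that assumption forces $K>d$. Our case $K>d$ rests on this known spanning idea, and our contribution is the range $K\le d$.

\textbf{Identifiability from labels.} \citet{roeder} obtain linear identifiability of softmax representations when classes outnumber dimensions. \citet{ahuja} let the latent variables cause the labels through a linear map. They need either as many tasks as dimensions, or identically distributed factors with polynomial log density and a restricted Jacobian. We know of no earlier sharp trade-off between classes and domains for an invariant label mechanism.

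\textbf{Tools.} Measure-preserving maps as an obstacle to identifiability go back to \citet{hp}, and \citet{buchholz} construct them as flows. Genericity along a finite-dimensional space of perturbations follows \citet{hsy}. Lemma~\ref{grid} applies the standard parametric transversality argument \citep{gp}. Step I in the proof of Proposition~\ref{fixed} adapts joint diagonalization \citep{sobi}, which \citet{montagna} applied to Hessians of log density ratios.

\section{The Latent Causal Model for LCS}\label{model}

There are $M=m+1$ domains $u=0,\dots,m$. We write the content and style noises as $\n=(c,s)$. They range over $\Omega=\mathcal C\times\mathcal S$, where $\mathcal C\subseteq\R^d$ and $\mathcal S\subseteq\R^e$ are connected open sets, $d,e\ge1$, and $\ell=d+e$. The data are generated by
\begin{align}
p_u(\n)&=p_u^c(c)\,p_u^s(s),\label{prod}\\
\z_c&=\mathbf g_c(c),\qquad \z_s=\mathbf g_{s2}(\mathbf g_{s1}(\z_c)+s),\\
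\x&=\mathbf f(\z_c,\z_s)+\boldsymbol\varepsilon,
\end{align}
with $\mathbf g_c$ and $\mathbf g_{s2}$ invertible. Let $\mathbf g$ be the invertible map $\n\mapsto\z$, and put $\Phi=\mathbf f\circ\mathbf g$. The label $\y\in\{1,\dots,K\}$, $K\ge2$, is drawn from $\z_c$ in the same way in every domain. We describe this mechanism by its logits
\[
\lambda_j(c)=\log\frac{p(\y=j\,|\,\z_c=\mathbf g_c(c))}{p(\y=K\,|\,\z_c=\mathbf g_c(c))},\qquad j=1,\dots,K-1.
\]
Every model, true or learned, satisfies the following.
\begin{itemize}
\item[(i)] The noise $\boldsymbol\varepsilon$ is independent of $(\n,\y)$. It has a fixed law, whose characteristic function is nonzero almost everywhere (a.e.).
\item[(ii)] $\Phi$ is a bijection onto a fixed subset $\mathcal X$ of a Euclidean space, and $\Phi$ and $\Phi^{-1}$ are locally Lipschitz.
\item[(iii)] The densities in Eq.~\ref{prod} are positive and smooth ($C^\infty$), and $\lambda$ is smooth.
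\end{itemize}
\citet{liu} treat the special case of Eq.~\ref{prod} in which $\Omega$ is a product of intervals and
\begin{equation}\label{expfam}
p_u(\n)\propto\prod_{\nu=1}^{\ell}\exp\big[\eta_{\nu,1}(u)T_{\nu,1}(n_\nu)+\eta_{\nu,2}(u)T_{\nu,2}(n_\nu)\big].
\end{equation}
They assume that the $2\ell\times2\ell$ matrix $\mathbf L=(\eta(u)-\eta(0))_{u=1}^{2\ell}$ is invertible. Whenever we use Eq.~\ref{expfam}, the parameter $\eta$ ranges over an open subset of $\R^{2\ell M}$, and the statistics are smooth with Wronskians $T'_{\nu,1}T''_{\nu,2}-T''_{\nu,1}T'_{\nu,2}$ nonzero a.e. The Gaussian, Gamma and Beta families qualify.

\begin{definition}
A learned model, marked by hats, \emph{fits} the true one if it gives the same law of $\x$ in every domain and the same law of $(\x,\y)$ in domain $0$. Its densities, logits, supports and dimensions $\hat d,\hat e$ are otherwise free. The two sets of latent variables are related by $\Phi(\n)=\hat\Phi(\hat\n)$. We call $\z_c$ \emph{block identifiable} if every model that fits has $\hat d\ge d$ and $\z_c=\mathbf h(\hat\z_c)$ for a map $\mathbf h$, which is invertible when $\hat d=d$.
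\end{definition}

For $\hat d=d$ this is the conclusion of \citet{liu}. The definition also identifies $d$, as the least content dimension that fits.

\textbf{Measuring variability.} The log density ratios and the logits form the maps
\[
r(\n)=\Big(\log\frac{p_u(\n)}{p_0(\n)}\Big)_{u=1}^m=a(c)+b(s),\qquad F(\n)=(\lambda(c),r(\n)).
\]
Let $k$, $\rho$ and $\rho_s$ be the largest ranks attained by the Jacobians $D\lambda$, $Dr$ and $Db$. We call $k\le K-1$ the \emph{rank of the label mechanism}. The contribution of the domains is measured by
\begin{equation}
\kappa=\rho-\min(\rho_s,\,e-1).
\end{equation}

\section{Identifiability Analysis}

We first show when the content cannot be recovered. We then give the converse for generic label mechanisms, and finally treat prescribed ones. Full proofs are in the Appendix.

\subsection{Too Few Domains: The Non-identifiability Result}

\begin{proposition}\label{lower}
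Suppose that either
\begin{itemize}
\item[(a)] $k+\kappa<d$, or
\item[(b)] $k+\kappa=d$, $\rho_s=e$, and $r$ is proper, i.e., preimages of compact sets are compact.
\end{itemize}
Then $\z_c$ is not block identifiable. Changing $\mathbf f$ alone gives a model with the same law of $(\x,\y)$ in every domain, for which $\z_c$ is not a function of $\hat\z_c$.
\end{proposition}

\paragraph{Proof sketch} Some level set of $F$ has a tangent direction that moves the content. We construct a flow along the level sets that preserves $p_0$, and hence every $p_u$, and absorb it into $\mathbf f$.

\paragraph{Intuition} Mass can circulate locally in a level set of dimension at least two. On a curve it can circulate only if the curve closes up, which is why (b) needs properness.

\subsection{Partial Identifiability: Identifying $\z_c$ at the Threshold}

Put $P=(\ell+1)^2$. Let $\mathcal P$ be the space of polynomials of degree less than $2P^2$ in $\tanh c_1,\dots,\tanh c_d$, with Lebesgue measure on the coefficients. Its members are bounded, so small coefficients give uniformly small perturbations.

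\begin{proposition}[Main result]\label{main}
Fix any densities as in Eq.~\ref{prod} for which $\rank Dr=\rho$ and $\rank Db=\rho_s$ a.e. Suppose that
\begin{equation}\label{crit}
K-1+\kappa>d\qquad\text{or}\qquad K>d.
\end{equation}
Then for every smooth $\lambda^0:\mathcal C\to\R^{K-1}$ and almost every $\theta\in\mathcal P^{K-1}$, the content $\z_c$ is block identifiable in the model with logits $\lambda=\lambda^0+\theta$. The exceptional set does not depend on $\mathbf f$, $\mathbf g$ or the law of $\boldsymbol\varepsilon$.
\end{proposition}

The two ranks are automatically attained a.e.\ when the densities are real analytic. Only the true label mechanism is generic, and the learned one is unrestricted. Together with Proposition~\ref{lower}, this settles generic identifiability for all such densities outside the boundary case $K-1+\kappa=d$. It also gives the exact number of domains.

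\begin{corollary}\label{count}
Let the noises follow Eq.~\ref{expfam}, and let $2\le K\le d$.
\begin{itemize}
\item[(a)] If $M\ge\ell+2-K$, then the conclusion of Proposition~\ref{main} holds for a.e.\ $\eta$.
\item[(b)] If $M=\ell+1-K$ and the noises are Gaussian, then for a set of $\eta$ of positive measure, block identifiability fails for every label mechanism.
\item[(c)] If $M\le\ell-K$, then for a.e.\ $\eta$ it fails for every label mechanism.
\end{itemize}
\end{corollary}

For instance, with $d=e=8$ and seven classes, $11$ domains replace $33$. If only $t<e$ style coordinates change and the parameters are otherwise generic, Eq.~\ref{crit} holds with $d+t+3-K$ domains, however large $e$ is.

\begin{remark}
The exceptional set cannot be removed. Take $p_u=\mathcal N(\mu_u,I)$, linear logits and $K\le d$. Rotate the plane spanned by a style axis and a content direction in $\ker D\lambda$. The result is a model of the same form that fits the data and mixes the blocks, for any number of domains.
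\end{remark}

\paragraph{Proof sketch} At the threshold, $F$ has $\ell$ components. The value of $F$ is shared by all models that fit, and so is that of $\det DF/p_0$, up to sign. Take $P$ values of the learned content and $P$ values of the learned style. On the resulting grid, these $\ell+1$ quantities are determined by fewer than $P^2$ numbers. Each of the $P^2$ grid points imposes $\ell+1$ equations and has only $\ell$ coordinates, so the system is overdetermined. If the learned style affects the true content, the grid can be chosen with distinct true contents. Perturbing $\lambda$ then makes the equations independent, and Sard's theorem excludes solutions for a.e.\ $\theta$.

\paragraph{Intuition} A domain and a class each reveal one function of the latent variables. The independence of content and style supplies the remaining constraint. The label also tells the blocks apart, because it can vary only with the learned content.

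\subsection{Prescribed Label Mechanisms}

Genericity can be moved from the label mechanism to the noise distributions. Let $\mathcal P_0$ be the space of sums $\vartheta(c)=\sum_{\nu\le d}\vartheta_\nu(\tanh c_\nu)$, where each $\vartheta_\nu$ is a polynomial of degree less than $P^2$.

\begin{proposition}\label{fixed}
Let the noises follow Eq.~\ref{expfam}. Fix smooth logits $\lambda$ such that, a.e., $\rank D\lambda=k$ and no column of $D\lambda$ vanishes.
\begin{itemize}
\item[(a)] If $M\ge\ell+3-k$, then $\z_c$ is block identifiable for a.e.\ $\eta$. It is also block identifiable whenever $M\ge2\ell+1$ and $\mathbf L$ is invertible.
\item[(b)] If $M\ge\ell+1-k$, then for a.e.\ $\eta$ the following holds. For a.e.\ $\vartheta\in\mathcal P_0$, the content $\z_c$ is block identifiable under the densities proportional to $p_u(\n)\exp\vartheta(c)$.
\end{itemize}
For $k<d$ and Gaussian $p_u$, part (b) is false for every smaller $M$.
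\end{proposition}

The hypothesis covers every softmax regression in which each content coordinate affects the class probabilities. Under our regularity and dependence conditions, part (a) contains the result of \citet{liu} and extends it to nonparametric learned models. Since $k\ge1$ and $\ell\ge2$, its count is always below $2\ell+1$. The densities in (b) are still factorial exponential families, now with a base measure as in \citet{ivae}.

\paragraph{Proof sketch} In (a), two linear combinations of the components of $F$ are stationary at a given point. Their Hessians define an operator that preserves the learned style directions. These directions also leave $\lambda$ unchanged, and for generic $\eta$ the two facts force them to be true style directions. Part (b) repeats the grid argument, perturbing the density instead of the logits.

\paragraph{Intuition} With two surplus domains, second derivatives at a single point reveal the split. Without them, we compare many points.

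\section{Further Discussion}

\subsection{Consequences for Learning}
The results concern a joint fit of inputs and labels. Under their hypotheses, any exact fit with the least content dimension recovers $\z_c$. The learned prior needs to enforce only the independence of the two blocks within each domain.

\subsection{Limitations}
These are population results, and we give no sample complexity. Assumptions (ii) and (iii) add regularity to the statement of \citet{liu}, although their proof also uses Jacobians. In particular, (iii) excludes deterministic labels. We do not fully classify the boundary case $K-1+\kappa=d$. We also leave open whether the two surplus domains in Proposition~\ref{fixed}(a) are needed.

\section{Conclusion}
Under latent covariate shift, classes and domains are interchangeable for identifying the content. When $2\le K\le d$, generic block identifiability begins at exactly $\ell+2-K$ domains, and reaching this threshold requires no parametric model of the noise.

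\appendix
\section{Appendix}

\subsection{The Proof of Proposition \ref{lower}}

\textbf{Step I: reduction to a vector field.} It suffices to find a smooth, compactly supported field $V=(V_c,V_s)$ on $\Omega$, and points $\n^0=(c^0,s^0)$ and $\n'=(c^0,s')$, such that
\begin{equation}\label{field}
DF\,V=0,\qquad \dv(p_0V)=0,\qquad V_c(\n^0)\ne0,\qquad V(\n')=0.
\end{equation}
Indeed, let $\phi$ be the flow of $V$ at a small positive time. It preserves $F$ and the measure with density $p_0$. Hence it preserves the label probabilities and each measure with density $p_u=p_0\exp r_u$. Replacing $\mathbf f$ by $\mathbf f\circ\mathbf g\circ\phi\circ\mathbf g^{-1}$ therefore leaves every joint law unchanged, and gives $\n=\phi(\hat\n)$. But $\phi_c(\n^0)\ne c^0=\phi_c(\n')$. By continuity, $c$ is not a function of $\hat c$, even up to null sets.

Both hypotheses give $k+\rho<d+\rho_s$. On the nonempty open set $U\subseteq\Omega$ where $\rank Db=\rho_s$, we thus have
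\[
\dim\ker DF\ge\ell-k-\rho>e-\rho_s=\dim\big(\ker DF\cap(\{0\}\times\R^e)\big).
\]
Choose $\n^0\in U$ maximizing $\rank DF$ over $U$, and $v\in\ker DF(\n^0)$ with $v_c\ne0$. The rank of $DF$ is constant near $\n^0$. It is at most $k+\rho$, which is at most $\ell-2$ under (a) and equals $\ell-1$ under (b).

\textbf{Step II: rank at most $\ell-2$.} The constant rank theorem gives coordinates $\xi$ near $\n^0$ in which $F$ does not depend on $\xi_1,\xi_2$, and $\partial_1=v$ at $\n^0$. Shrink the chart so that it omits some point $\n'=(c^0,s')$. Let $\omega>0$ be the density of domain $0$ in these coordinates. Take a smooth $\chi$, compactly supported in the chart and equal to $\xi_2$ near $\n^0$. Then
\[
V=\omega^{-1}\big((\partial_2\chi)\,\partial_1-(\partial_1\chi)\,\partial_2\big),
\]
extended by zero, satisfies Eq.~\ref{field}.

\textbf{Step III: rank $\ell-1$.} Now (b) holds. Let $H$ consist of $\ell-1$ components of $F$ with independent gradients at $\n^0$. Define a field $w$ by requiring $w\cdot\zeta$ to be the determinant of $DH$ with the row $\zeta$ appended. Then $\dv w=0$, since the form $dH_1\wedge\dots\wedge dH_{\ell-1}$ is closed. Wherever $w\ne0$, the rows of $DH$ span those of $DF$, because $\rank DF\le\ell-1$. So $DF\,w=0$ everywhere, and $w(\n^0)$ is a nonzero multiple of $v$.

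Since $\rho_s\ge1$, there is $s'$ with $b(s')\ne b(s^0)$. Take a smooth, compactly supported $\chi$ with $\chi(F(\n^0))=1$ and $\chi(F(\n'))=0$. The field $V=\chi(F)\,w/p_0$ has compact support because $r$ is proper, and it satisfies Eq.~\ref{field}. \qed

\subsection{The Proof of Proposition \ref{main}}

We begin with three lemmas. For a model that fits, put $\psi=(\psi_c,\psi_s)=\Phi^{-1}\circ\hat\Phi$. This is a locally bi-Lipschitz homeomorphism $\hat\Omega\to\Omega$. Hence $\hat d+\hat e=\ell$, and $\psi$ and its inverse preserve null sets. Call $\hat\n$ \emph{regular} if $D\psi(\hat\n)$ exists and is invertible. By Rademacher's theorem, a.e.\ point is regular.

\begin{lemma}\label{reduce}
We have $F\circ\psi=\hat F$ everywhere and $\hat p_0=(p_0\circ\psi)\,|\det D\psi|$ a.e. If $\partial\psi_c/\partial\hat s=0$ a.e.\ for every model that fits, then $\z_c$ is block identifiable.
\end{lemma}

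\begin{proof}
By (i) and the continuity of characteristic functions, we may divide out the characteristic function of $\boldsymbol\varepsilon$. So $\Phi(\n)$ and $\hat\Phi(\hat\n)$ have the same law in each domain. In domain $0$, the same holds for the restrictions of these laws to each event $\y=j$. The Lipschitz change of variables formula gives $\hat p_u=(p_u\circ\psi)|\det D\psi|$ a.e., and likewise for the densities $p_0(\n)p(\y=j|c)$. Taking ratios gives $F\circ\psi=\hat F$ a.e., and then everywhere by continuity.

Suppose $\partial\psi_c/\partial\hat s=0$ a.e. As $\psi_c$ is locally Lipschitz and $\hat{\mathcal S}$ is connected, $\psi_c=h_0(\hat c)$. The map $h_0$ is locally Lipschitz and onto $\mathcal C$, so $\hat d\ge d$. Now let $\hat d=d$. The set $\psi(\{\hat c\}\times\hat{\mathcal S})$ is closed in the connected set $\{h_0(\hat c)\}\times\mathcal S$, and it is open there by invariance of domain. The two sets are therefore equal. Since $\psi$ is injective, so is $h_0$. Take $\mathbf h=\mathbf g_c\circ h_0\circ\hat{\mathbf g}_c^{-1}$.
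\end{proof}

For $\alpha=(X,A)\in\R^\ell\times\R^{\ell\times\hat d}$ and $\beta=(Y,B)\in\R^\ell\times\R^{\ell\times\hat e}$, define
\[
\Gamma_{\hat d}(\alpha,\beta)=\big(X+Y,\ \det[A\,|\,B]\big)\in\R^{\ell+1}.
\]
Its arguments have total dimension $\ell^2+2\ell<P$.

\begin{lemma}\label{det}
Let $H$ consist of $\ell$ components of $F$, with $DH$ invertible at $\psi(\hat\n^0)$. Then near $\hat\n^0$ the map $\psi$ is smooth, and there are functions $\alpha,\beta$ with
\[
\Big(H,\frac{\det DH}{p_0}\Big)\big(\psi(\hat c,\hat s)\big)=\Gamma_{\hat d}\big(\alpha(\hat c),\beta(\hat s)\big).
\]
\end{lemma}

\begin{proof}
The corresponding components of $\hat F$ have the form $\hat H=X(\hat c)+Y(\hat s)$. Locally $\psi=H^{-1}\circ\hat H$, which is smooth. The density identity of Lemma~\ref{reduce} then holds at every nearby point, and $\det D\psi$ has a constant sign there. The chain rule gives
\[
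\frac{\det DH}{p_0}\circ\psi=\pm\frac{\det[DX(\hat c)\,|\,DY(\hat s)]}{\hat p_0^c(\hat c)\,\hat p_0^s(\hat s)}.
\]
Absorb $\pm1/\hat p_0^c$ into the first column of $DX$, and $1/\hat p_0^s$ into the first column of $DY$.
\end{proof}

\begin{lemma}\label{grid}
Let $\Theta$ be a finite-dimensional vector space. Let $G:\Theta\times\Omega\to\R^{q+1}$ be smooth, with $\rank D_\n G\le q$ everywhere. Let $\Gamma:\R^{t_1}\times\R^{t_2}\to\R^{q+1}$ be smooth, with $t_1+t_2<P$. Call an array $(\n_{ij})_{i,j=1}^P$ \emph{free} at $\theta$ if the map $(\theta,(\n_{ij}))\mapsto(G(\theta,\n_{ij}))_{i,j}$ has a surjective derivative there. Then for a.e.\ $\theta$, there are no free array and vectors $\alpha_i,\beta_j$ such that
\begin{equation}\label{grideq}
G(\theta,\n_{ij})=\Gamma(\alpha_i,\beta_j)\qquad\text{for all }i,j.
\end{equation}
\end{lemma}

\begin{proof}
Collect the $\n_{ij}$, $\alpha_i$ and $\beta_j$ in a vector $\xi$. Let $\Psi(\theta,\xi)\in\R^{P^2(q+1)}$ be the difference of the two sides of Eq.~\ref{grideq}. On the open set where the array is free, $\Psi$ is a submersion, so its zero set $Z$ there is a smooth manifold. By Sard's theorem, a.e.\ $\theta$ is a regular value of the projection $Z\to\Theta$.

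Suppose that such a $\theta$ has a preimage $(\theta,\xi)$. Every $\delta\theta$ then extends to a vector in $\ker D\Psi$. So the image of $D_\theta\Psi$ lies in that of $D_\xi\Psi$, and $D_\xi\Psi$ is surjective. This contradicts
\[
\rank D_\xi\Psi\le P^2q+P(t_1+t_2)<P^2(q+1).\qedhere
\]
\end{proof}

Members of $\mathcal P$ can have arbitrary values and gradients at any $P^2$ distinct points. To see this, use the coordinates $\tau=\tanh c$, and sum over $i$ the products of $\prod_{j\ne i}\|\tau-\tau^{(j)}\|^2$ with suitable affine functions.

The proof has three steps. Step I makes the Jacobians nondegenerate, Step II excludes certain grids, and Step III builds such a grid from any model that mixes the blocks.

\textbf{Step I.} For fixed $c$, the map $\theta\mapsto D\lambda(c)$ is an affine surjection onto $\R^{(K-1)\times d}$. Any nonzero polynomial in $D\lambda(c)$ is therefore nonzero for a.e.\ $\theta$.

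If $K>d$, Fubini's theorem shows that for a.e.\ $\theta$, the matrix $D\lambda$ is injective a.e. Differentiating $\lambda\circ\psi_c=\hat\lambda(\hat c)$ at a regular point gives
\begin{equation}\label{kill}
D\lambda\;\partial\psi_c/\partial\hat s=0,
\end{equation}
and Lemma~\ref{reduce} finishes this case.

From now on $K\le d$ and $K-1+\kappa>d$. For $I\subseteq\{1,\dots,m\}$, write $r_I=(r_u)_{u\in I}$. We claim that for a.e.\ $\theta$, at a.e.\ $\n$, we have $\nabla\lambda_1\ne0$ and there is a set $I$ as follows.
\begin{itemize}
\item \emph{Case A, $\rho_s<e$:} $|I|=d+\rho_s+2-K$, and $Dr_I(\n)$ has full row rank.
\item \emph{Case B, $\rho_s=e$:} $|I|=\ell+1-K$, and $H=(\lambda,r_I)$ has an invertible derivative at $\n$.
\end{itemize}
We call $\n$ \emph{$I$-good} when the relevant rank condition holds. This is an open condition.

In both cases, $K-1+\kappa>d$ says that $\rho$ is at least the stated size of $I$. This gives $I$ in Case A. In Case B, take $\n$ with $\rank Dr=\rho$ and $\rank Db=e$. Choose $e$ rows of $Dr$ with independent style parts, and extend them to $\ell+1-K$ independent rows $I$. Then $\ker Dr_I$ has dimension $K-1$ and projects injectively into $\R^d$. Some $(K-1)\times d$ matrix is injective on this projection, so $\det DH$ is a nonzero polynomial in $D\lambda(c)$. The same is true of $\|\nabla\lambda_1\|^2$, and Fubini's theorem proves the claim.

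\textbf{Step II.} Fix $I$ of the stated size. We define $G$ and $\Gamma$, and show that any array of $I$-good points with pairwise distinct contents $c_{ij}$ is free.

In Case A, take $q=d+\rho_s$, $G=(\lambda,r_I)$ and $\Gamma(\alpha,\beta)=\alpha+\beta$. The style columns of $D_\n G$ have rank at most $\rho_s$, so $\rank D_\n G\le q$. Also $t_1+t_2=2(q+1)\le2\ell<P$. Varying the points produces arbitrary first-order changes of the $r_I(\n_{ij})$. Varying $\theta$ produces arbitrary changes of the $\lambda(c_{ij})$ and leaves $r_I$ fixed. So the array is free.

In Case B, take $q=\ell$, $G=(H,\det DH/p_0)$ and $\Gamma=\Gamma_{\hat d}$. Varying the points produces arbitrary first-order changes of the $H(\n_{ij})$. Next, given numbers $\sigma_{ij}$, vary only $\theta_1$, by a member of $\mathcal P$ with value $0$ and gradient $\sigma_{ij}\nabla\lambda_1(c_{ij})$ at each $c_{ij}$. This fixes $H(\n_{ij})$ and multiplies the first row of $DH(\n_{ij})$ by $1+\sigma_{ij}$. The determinants are nonzero, so the last components of the $G(\theta,\n_{ij})$ change arbitrarily. The array is again free.

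Apply Lemma~\ref{grid} to the finitely many choices of $I$ and $\hat d\in\{1,\dots,\ell-1\}$. Fix $\theta$ outside the resulting null sets and that of Step I. These sets involve only the true densities and $\lambda^0$.

\textbf{Step III.} Take any model that fits. Almost every $\hat\n^0=(\hat c^0,\hat s^0)$ is regular, and its image is $I$-good for some $I$ and has $\nabla\lambda_1\ne0$. Suppose that, at such a point, $w=(\partial\psi_c/\partial\hat s)\hat w\ne0$ for some $\hat w$. Eq.~\ref{kill} gives $\nabla\lambda_1\cdot w=0$.

Since $D\psi$ is invertible, $\lambda_1\circ\psi_c$ has a nonzero derivative. This derivative vanishes in the $\hat s$ directions. So there is $\hat v$ such that $v=(\partial\psi_c/\partial\hat c)\hat v$ satisfies $\nabla\lambda_1\cdot v\ne0$. In particular, $v$ and $w$ are linearly independent. Set
\begin{equation}\label{array}
\n_{ij}=\psi(\hat c^0+\delta i\hat v,\ \hat s^0+\delta j\hat w),\qquad 1\le i,j\le P.
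\end{equation}
The contents are $c_{ij}=\psi_c(\hat\n^0)+\delta(iv+jw)+o(\delta)$. For small $\delta>0$ they are pairwise distinct and all the points are $I$-good, so the array is free.

The array also satisfies Eq.~\ref{grideq}. In Case A this holds because $F\circ\psi=\hat F$ is a function of $\hat c$ plus a function of $\hat s$. In Case B it holds by Lemma~\ref{det}. This contradicts the choice of $\theta$. Hence $\partial\psi_c/\partial\hat s=0$ a.e., and Lemma~\ref{reduce} applies. \qed

\subsection{The Proof of Corollary \ref{count}}

Fix $\n$ at which all Wronskians are nonzero, and form the $m\times\ell$ matrices
\begin{equation}\label{jets}
R=(\partial r_u/\partial n_\nu)_{u,\nu},\qquad R'=(\partial^2r_u/\partial n_\nu^2)_{u,\nu}.
\end{equation}
Each pair $(R_{u\nu},R'_{u\nu})$ is an invertible linear image of $\eta_\nu(u)-\eta_\nu(0)\in\R^2$. Thus $\eta\mapsto(R,R')$ is the restriction of a linear surjection, and null sets have null preimages. By Fubini's theorem, for a.e.\ $\eta$ the ranks $\rho=\min(m,\ell)$ and $\rho_s=\min(m,e)$ are attained a.e. So $\kappa=0$ if $m<e$, and $\kappa=\min(m,\ell)-e+1$ otherwise.

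In (a), $\kappa\ge d+2-K$, and Proposition~\ref{main} applies. In (c), $\kappa\le d-K$, so $k+\kappa<d$ and Proposition~\ref{lower}(a) applies. In (b), $m=\ell-K\ge e$, so $\rho_s=e$ and $k+\kappa\le d$. Consider the nonempty open set of $\eta$ on which each variance in domain $1$ exceeds the corresponding variance in domain $0$. There $r_1$ is a quadratic with positive definite Hessian, so $r$ is proper and Proposition~\ref{lower} applies. \qed

\subsection{The Proof of Proposition \ref{fixed}}

\textbf{Step I: a pointwise criterion.} Call $\n$ \emph{rigid} if $\rank DF(\n)=\ell$ and there are two linear combinations of the components of $F$ with the following properties at $\n$:
\begin{itemize}
\item both gradients vanish;
\item the first of their Hessians $Q_1,Q_2$ is invertible;
\item the content block $E$ of $Q_1^{-1}Q_2$ satisfies $\bigcap_{t=0}^{d-1}\ker(D\lambda\,E^t)=\{0\}$.
\end{itemize}
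Both Hessians are block diagonal in $(c,s)$. We show that $\z_c$ is block identifiable if a.e.\ point is rigid.

Let $\hat\n$ be regular, with $\psi(\hat\n)$ rigid. By Lemma~\ref{det}, $\psi$ is smooth near $\hat\n$. Let $W_c$ and $W_s$ be the images under $D\psi$ of the learned content and style directions. Since the gradients vanish, the same two combinations of the components of $\hat F$ have Hessians $D\psi^\top Q_iD\psi$. Their mixed blocks are zero, so $W_c$ and $W_s$ are orthogonal for both $Q_1$ and $Q_2$.

As $Q_1$ is invertible, counting dimensions shows that $W_s$ is the whole $Q_1$-orthogonal complement of $W_c$. Hence $Q_1^{-1}Q_2W_s\subseteq W_s$. For $w\in W_s$, Eq.~\ref{kill} now gives $D\lambda\,E^tw_c=0$ for all $t\ge0$, so $w_c=0$. Thus $\partial\psi_c/\partial\hat s=0$ a.e., and Lemma~\ref{reduce} applies.

\textbf{Step II: part (a).} Fix $\n$ at which the Wronskians are nonzero and the hypotheses on $D\lambda$ hold. No column of $D\lambda$ vanishes, so its row space contains a vector $\zeta$ with no zero entry. The kernel condition in Step I holds whenever the matrix with rows $\zeta,\zeta E,\dots,\zeta E^{d-1}$ has a nonzero determinant $\Delta(E)$. By Vandermonde's formula, $\Delta(\diag(1,\dots,d))\ne0$.

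Use the matrices of Eq.~\ref{jets}, and choose $k$ logits with independent gradients. For a.e.\ $R$ we have $\rank DF=\ell$. Fix such an $R$. The chosen logits and $r$ form $k+m\ge\ell+2$ functions, so there are two independent linear relations among their gradients. Let $\gamma_1,\gamma_2\in\R^m$ be the coefficients of $r$ in these relations. They are independent, since otherwise we would obtain a nontrivial relation among the $k$ logit gradients. The corresponding Hessians are
\[
Q_i=A_i+\diag(R'^{\top}\gamma_i),\qquad i=1,2,
\]
where $A_i$ comes from the logits, and neither $A_i$ nor $\gamma_i$ depends on $R'$.

As $R'$ varies, the two diagonal terms take all possible pairs of values. Choose them to be $\tau I$ and $\tau\diag(1,\dots,\ell)$. For large $\tau$ the matrix $Q_1$ is invertible, and $E\to\diag(1,\dots,d)$ as $\tau\to\infty$. So the polynomial $\det Q_1$ and the rational function $\Delta(E)$ of $R'$ are not identically zero, and $\n$ is rigid for a.e.\ $R'$.

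Rigidity is a semialgebraic condition on the first two derivatives of $F$, so it is measurable in $(R,R')$ and in $(\eta,\n)$. Fubini's theorem shows first that $\n$ is rigid for a.e.\ $\eta$, and then that for a.e.\ $\eta$, a.e.\ point is rigid.

If $\mathbf L$ is invertible, so is the matrix formed by the first $2\ell$ rows of $[R\,|\,R']$. Then $\rank R=\ell$, and we can solve
\[
R^\top\gamma_1=R^\top\gamma_2=0,\qquad R'^\top\gamma_1=(1,\dots,1)^\top,\qquad R'^\top\gamma_2=(1,2,\dots,\ell)^\top.
\]
The combinations $\gamma_i\cdot r$ give $E=\diag(1,\dots,d)$, so a.e.\ point is rigid in this case too.

\textbf{Step III: part (b).} Since $k+m\ge\ell$, Eq.~\ref{jets} and Fubini's theorem show that for a.e.\ $\eta$ we have $\rank DF=\ell$ a.e. Fix such an $\eta$. As $\vartheta$ is bounded, the perturbed densities can be normalized. The perturbation changes $F$ only by a constant vector. For each selection $H$ of $\ell$ components of the unperturbed $F$, put
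\[
G(\vartheta,\n)=\Big(H(\n),\ \frac{\det DH(\n)}{p_0(\n)\exp\vartheta(c)}\Big).
\]
Apply Lemma~\ref{grid} with $q=\ell$ to each $H$ and each $\Gamma_{\hat d}$, and fix $\vartheta$ outside the resulting null sets. An array is free if $DH$ is invertible at its points and, for some $\nu\le d$, their $\nu$-th coordinates are pairwise distinct. Indeed, moving the points controls $H$, and interpolation by $\vartheta_\nu$ controls the last components without changing $H$.

Take a model that fits the perturbed one. Consider a regular point at whose image some $DH$ is invertible and no column of $D\lambda$ vanishes. Almost every point has these properties. Suppose that $\partial\psi_\nu/\partial\hat c$ and $\partial\psi_\nu/\partial\hat s$ are both nonzero for some $\nu\le d$. Choose $\hat v$ and $\hat w$ along which these derivatives equal $P$ and $1$. The $\nu$-th coordinates in Eq.~\ref{array} are then a constant plus $\delta(Pi+j)+o(\delta)$, so the array is free for small $\delta$. It satisfies Eq.~\ref{grideq} by Lemma~\ref{det}, once the normalizing constants are absorbed into $\alpha$. This is a contradiction.

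Let $J$ be the set of $\nu\le d$ with $\partial\psi_\nu/\partial\hat s\ne0$. We have just shown that $\partial\psi_\nu/\partial\hat c=0$ for $\nu\in J$. Since $D\psi$ is invertible, the rows $\partial\psi_\nu/\partial\hat s$, $\nu\in J$, are linearly independent. Eq.~\ref{kill} reads
\[
\sum_{\nu\in J}\frac{\partial\lambda}{\partial c_\nu}\,\frac{\partial\psi_\nu}{\partial\hat s}=0,
\]
and so it forces $\partial\lambda/\partial c_\nu=0$ for every $\nu\in J$. Hence $J$ is empty, and Lemma~\ref{reduce} proves (b).

\textbf{Step IV: optimality.} Let $k<d$ and $M\le\ell-k$, with Gaussian $p_u$. By the rank computation for Corollary~\ref{count}, a.e.\ $\eta$ has $k+\kappa\le d$, with equality only if $m\ge e$ and $\rho_s=e$. In the case of equality, $r$ is proper on the open set of $\eta$ used there. Adding a constant to $r$ affects neither the ranks nor properness. So, for a set of $\eta$ of positive measure, Proposition~\ref{lower} applies for every $\vartheta$. \qed

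\end{document}
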